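# Learning Bayes Nets of Unknown Structure up to the Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time algorithm that learns a Bayes net of constant in-degree in KL divergence when nothing is known about its graph. The DAG is arbitrary, out-degrees are unbounded, and no faithfulness or positivity is assumed. It suffices that the parents of each node have total influence at most a constant $\alpha<1$ on it. This threshold is exact: for every $\alpha>1$, learning is hard under worst-case lattice assumptions, even for binary networks of in-degree two.

The same algorithm learns binary networks of in-degree $d$ whose conditional probabilities lie within $1/(2\sqrt{ed})$ of $1/2$, which is optimal up to a constant factor. It also learns leaky noisy-OR networks with arbitrary weights, and noisy parity networks. The algorithm does not recover the DAG. It proposes an order of the variables, and then either builds an accurate model in that order or finds a node that is misplaced or has the wrong parents. A counting argument bounds the number of proposals by a polynomial.

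## 1 Introduction

A Bayes net describes a distribution on $[k]^n$ by a directed acyclic graph (DAG) and one conditional probability table per node. When every node has at most $d$ parents, a number of samples nearly linear in $n$ determines the distribution to good accuracy [5, 8]. The algorithms that achieve this search through exponentially many DAGs.

Efficient algorithms have mostly been obtained by restricting the graph. Chow and Liu handle trees [11, 6]. Choo, Yang, Bhattacharyya and Canonne handle polytrees with a given skeleton [10]. Bhattacharyya, Gayen, George John, Sen and Vinodchandran handle given chordal skeletons [5], and they point out that the problem with an unknown DAG is unresolved.

*This paper leaves the DAG unrestricted and asks which tables make learning possible.* We consider three measures of the strength of a table. For two of them we find the exact value at which learning passes from easy to hard. For the third we find it up to a constant factor.

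The difficulty is the order of the variables, since with a topological order in hand each node can be fitted separately. We show that an incorrect order either yields an accurate model anyway, or can be refuted at a specific node. Refutations can then be accumulated so that the search ends quickly.

## 2 Our Results

A *rule* for node $v$ is a conditional distribution $m(\cdot\mid x)$ on $[k]$ that depends on a set of coordinates other than $v$, called its *inputs*. The distributions $m(\cdot\mid x)$ are its *rows*. We use three measures.

- **Total influence.** Let $I_j(m)$ be the largest total variation distance between $m(\cdot\mid x)$ and $m(\cdot\mid x')$, over all $x,x'$ that differ only in coordinate $j$. The total influence is $\sum_j I_j(m)$.
- **Bias.** The bias of a distribution $p$ on $[k]$ is $(k\sum_a p(a)^2-1)^{1/2}$. For $k=2$ this is $|2p(1)-1|$. The bias of a rule is the largest bias of a row.
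- **$\ell_1$-norm**, for $k=2$. Fix an encoding of the alphabet as $\{-1,1\}$ or as $\{0,1\}$, and write the mean of $m(\cdot\mid x)$ as a multilinear polynomial in $x$. The $\ell_1$-norm is the sum of the absolute values of its coefficients.

For a class $\mathcal R$ of rules, $\mathcal C(\mathcal R)$ is the set of Bayes nets, on any DAG, whose rules all lie in $\mathcal R$. Our learner outputs an *autoregressive model*: an order of the variables, with circuits that compute the conditional distribution of each variable given the earlier ones. Such a model can be sampled and evaluated in polynomial time.

| Measure | Polynomial time | Hard |
|---|---|---|
| Total influence $\alpha$ | any constant $\alpha<1$ | any constant $\alpha>1$ |
| Bias $\theta$, in-degree $d$ | $d\theta^2\le 1/e$ | $d\theta^2\ge C_0$ |
| $\ell_1$-norm $\alpha$ | $\alpha\le 1-1/\mathrm{poly}(n)$ | any constant $\alpha>1$ (encoding $\pm1$) |

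*Table 1: The thresholds. Here $C_0$ is an absolute constant.*

**Learning with an unknown DAG.** The following is our main result.

**Theorem 2.1.** *Fix $k$ and $d$. Let $\mathcal R$ be one of the following classes of rules with at most $d$ inputs:*

1. *rules of total influence at most $\alpha$, for a fixed $\alpha<1$;*
2. *rules of bias at most $1/\sqrt{ed}$;*
3. *for $k=2$, rules of $\ell_1$-norm at most $\alpha<1$.*

*There is an algorithm that, given $\varepsilon,\delta\in(0,1)$ and samples from any $P\in\mathcal C(\mathcal R)$, returns with probability $1-\delta$ an autoregressive model $\widehat P$ with $\mathsf{D_{KL}}(P\|\widehat P)\le\varepsilon$. It uses $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ samples and time. In case 3, $\alpha$ may be part of the input, and the cost is also polynomial in $1/(1-\alpha)$.*

The conditions limit only the effect of parents on a child. A node may have $n-1$ children, and the treewidth may be linear in $n$. In case 1 the tables may contain zeros.

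**Corollary 2.2.** *For constant in-degree and an unknown DAG, the following are learnable in polynomial time:*

- *sigmoid belief networks on $\{-1,1\}^n$, with conditional means $\tanh(b_v+\sum_j w_{vj}x_j)$ and $\sum_j|w_{vj}|\le\alpha$ for a fixed $\alpha<1$;*
- *noisy-OR networks with arbitrary weights and all leak probabilities at least $1/\mathrm{poly}(n)$;*
- *networks of parity gates with all flip probabilities in $[1/\mathrm{poly}(n),1/2]$.*

*Proof.* In the first case $I_j\le|w_{vj}|$. In the second, encode "off" as $1$ and "on" as $0$. With leak $\gamma$, the conditional mean is $(1-\gamma)\prod_j(1-w_{vj}+w_{vj}x_j)$, which has $\ell_1$-norm $1-\gamma$. In the third, flip probability $\gamma$ gives $\ell_1$-norm $1-2\gamma$ in the encoding $\pm1$. ∎

**The conditions cannot be relaxed.** Call a class *hard* if no polynomial-time algorithm, given samples from an arbitrary member $P$, outputs with probability $2/3$ a circuit that samples within total variation distance $1/2$ of $P$. We use the standard Short Integer Solution (SIS) assumption, stated in Section 9.

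**Theorem 2.3.** *Assume SIS, and let the alphabet be $\{-1,1\}$. The class $\mathcal C(\mathcal R)$ is hard in both of the following cases.*

1. *$\mathcal R$ consists of the rules with at most two inputs whose total influence and $\ell_1$-norm are at most $\alpha$, for any fixed $\alpha>1$.*
2. *$\mathcal R$ consists of the rules with at most $d$ inputs and bias at most $\theta$, for any fixed $d$ and $\theta\le1$ with $d\theta^2\ge C_0$.*

**Remark 2.4.** Theorem 2.1 concerns the realizable setting, and the learner is improper. The exponent of the running time depends on $d$, on $\alpha$ in case 1, and on $k$ in case 2. We do not optimize the sample complexity.

## 3 Our Techniques

**Tests that the truth always passes.** A *proposal* is an order together with one rule per node. A rule may read variables that come *later* in the order, so the rules may form cycles. Suppose node $u$ has its true rule and none of its descendants precedes it. Then redrawing $X_u$ from its rule does not change the joint law of $X_u$ and its predecessors. Every function of these variables therefore gives a test that $u$ must pass, whatever errors the proposal makes elsewhere.

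**Passing all tests suffices.** We expand the event $\{x_v=a\}$ by repeatedly replacing the latest variable in sight with its rule. Each replacement changes the expectation by the value of a test. Under each condition of Theorem 2.1, polynomially many replacements leave a function of the predecessors of $v$, up to a small remainder. These functions define the output model. The conditions on the tables are used only to bound this expansion.

**Searching over orders.** Every pair of a node and a parent set has a counter. Each node uses its parent set with the lowest counter, and nodes with higher counters come first. A failed test increments the counter responsible. The counter of a true parent set never exceeds the height of its node in the true DAG. Hence at most $n^{d+2}$ proposals fail. Each proposal is analyzed from scratch, so errors do not accumulate between rounds.

**Lower bounds.** We construct a distribution that contains a lattice signature. The secret key affects the order in which the variables are generated, but has almost no effect on their joint law. A learned sampler would forge signatures. We then implement the construction with rules just beyond each threshold.

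## 4 Related Works

| Work | Graph | Given | Condition on tables | Output |
|---|---|---|---|---|
| [11, 6] | tree | nothing | none | tree |
| [10] | polytree | skeleton | none | polytree |
| [5] | chordal | skeleton | none | Bayes net or mixture |
| [1] | bounded total degree | nothing | positivity | unnormalized factor graph |
| This paper | any DAG | nothing | Table 1 | autoregressive model |

*Table 2: Polynomial-time learners for bounded in-degree. The results of [5, 6] also hold agnostically.*

Efficient learners are also known for bounded treewidth [26] and for moral graphs of bounded vertex cover [5]. Gao and Aragam [18] recover the DAG without faithfulness, under entropy conditions that identify the order. The NP-hardness results of [9, 4] concern finding a network with few parameters and do not constrain improper learners. We know of no published polynomial-time learner for any of the three classes in Theorem 2.1.

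**Undirected models.** Algorithms for Markov random fields, such as [23], have cost exponential in the total interaction strength at a node. A root with $n-1$ weakly correlated copies belongs to all three of our classes, yet this quantity is $\Omega(n)$ for it. The closest result in spirit is due to Risteski and Vuong [28]. They prove a sharp threshold for learning to sample, in the sense of [22], from Ising models, and their lower bound also uses signatures. They embed the verification circuit in the model. A Bayes net can be sampled from its description, so we must instead embed the signer without revealing its key.

**Sources of the tools.** Cyclic collections of rules appear as dependency networks in [20]. Our tests are in the style of Stein's method for Markov chains [7], and the counters resemble progress measures for parity games [21]. Lemma 7.4 adapts the use of symmetrized KL divergence in [13]. Section 8.1 uses Dobrushin's estimate [15], and Section 8.3 is a form of duality for particle systems [19]. The scale $d\theta^2\asymp1$ is the one at which noisy circuits start to compute reliably [16].

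The lower bounds use gadget trapdoors and tags [24, 2], fault-tolerant circuits [27, 17], and expansions in a non-integer base [14]. Hiding a witness in the order of computation goes back to proofs of partial knowledge [12].

## 5 Open Problems

- What happens at total influence exactly one? Below one, can the running time be polynomial in $1/(1-\alpha)$?
- What is the critical constant for $d\theta^2$? More generally, is $\mathcal C(\mathcal R)$ learnable whenever networks built from $\mathcal R$ forget their inputs exponentially fast?
- Does Theorem 2.1 have an agnostic version, or one with nearly linear sample complexity?

**Organization of the paper.** Section 6 contains preliminaries. Section 7 reduces learning to the construction of expansions, and Section 8 constructs them, which proves Theorem 2.1. Section 9 proves Theorem 2.3.

## 6 Preliminaries

Logarithms are natural, and $\mathsf{d_{TV}}$ is half the $\ell_1$ distance. A Bayes net is a distribution $P(x)=\prod_v p_v(x_v\mid x)$, where the inputs of the rule $p_v$ are the parents $\mathsf{pa}(v)$ in a DAG. Given all non-descendants of $v$, the variable $X_v$ has law $p_v(\cdot\mid X)$.

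A distribution is *$\theta$-flat* if its coordinates can be generated one at a time, in some order, with every conditional distribution of bias at most $\theta$. We write $\|F\|$ for the $L^2$ norm under the uniform distribution.

**Fact 6.1.** *Let $P'$ be $\theta$-flat. Then its marginals are $\theta$-flat. If $F$ depends only on $x_S$, then $\mathbb E_{P'}|F|\le(1+\theta^2)^{|S|/2}\|F\|$.*

*Proof.* In the induced order, the conditionals of a marginal are mixtures of conditionals of $P'$, and bias is convex. The density of $P'_S$ with respect to the uniform distribution has second moment at most $(1+\theta^2)^{|S|}$, as one sees by averaging out the coordinates from last to first. Now apply Cauchy–Schwarz. ∎

**Fact 6.2.** *Let $F(x)$ be the expected output of a polynomial-time randomized procedure with polynomially bounded outputs. In time $\mathrm{poly}(n,1/\xi,\log(1/\delta))$ one can construct a deterministic circuit that, with probability $1-\delta$, is within $\xi$ of $F$ on all of $[k]^n$.*

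*Proof.* Average the procedure over polynomially many fixed random strings. Use Hoeffding's inequality and a union bound over the $k^n$ inputs. ∎

If $F$ ignores some coordinates, we fix those inputs of the circuit so that it ignores them too.

## 7 Learning by Refuting Orders

Fix one of the classes $\mathcal R$ in Theorem 2.1, and let $\theta$ be the largest bias of a rule in $\mathcal R$. The target $P\in\mathcal C(\mathcal R)$ is then $\theta$-flat.

### 7.1 Proposals, tests and expansions

A *proposal* consists of an order of the nodes and a rule $m_v\in\mathcal R$ for each node. While discussing a proposal, we rename the nodes so that its order is $1,\dots,n$. Define
$$(M_uF)(x)=\sum_{a\in[k]} m_u(a\mid x)\,F(x_{<u},a,x_{>u}).$$
A *test at $u$* is a function $T$ of $x_{\le u}$. Its *value* is $\mathbb E_P[T-M_uT]$.

**Lemma 7.1.** *Suppose no descendant of $u$ in the true DAG precedes $u$ in the proposal. Then every test $T$ at $u$ satisfies*
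$$|\mathbb E_P[T-M_uT]|\le 2\|T\|_\infty\;\mathbb E_P\,\mathsf{d_{TV}}\big(p_u(\cdot\mid X),m_u(\cdot\mid X)\big).$$

*Proof.* The variables $X_{<u}$ are non-descendants of $u$, so $\mathbb E_PT=\mathbb E_P\sum_ap_u(a\mid X)T(X_{<u},a)$. The quantity $\mathbb E_PM_uT$ is the same expression with $m_u$ in place of $p_u$. ∎

**Definition 7.2.** A *$\xi$-expansion* of a proposal is a family of identities, one for each node $v$ and symbol $a$,
$$\mathbf 1[x_v=a]=g_{v,a}(x_{<v})+\sum_{u\ge v}(h_{v,a,u}-M_uh_{v,a,u})(x)+r_{v,a}(x).\tag{1}$$
Here $g_{v,a}$ and $h_{v,a,u}$ are given by circuits, each $h_{v,a,u}$ is a test at $u$, and $\mathbb E_{P'}|r_{v,a}|\le\xi$ for every $\theta$-flat $P'$.

The class $\mathcal R$ is *expandable* if a $\xi$-expansion of any proposal can be computed with probability $1-\delta$ in time $\mathrm{poly}(n,1/\xi,\log(1/\delta))$. We also require $\|h_{v,a,u}\|_\infty\le W$, for a known bound $W=\mathrm{poly}(n,1/\xi)$ that does not depend on the proposal.

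Given an expansion, let $q_v(\cdot\mid x_{<v})$ be a probability vector nearest in $\ell_1$ to $g_v=(g_{v,a}(x_{<v}))_a$. Let $Q=\prod_vq_v$.

**Lemma 7.3.** *For every $v$, $\mathbb E_P\|g_v-q_v\|_1\le k\xi$.*

*Proof.* We define auxiliary kernels $q_n^*,\dots,q_1^*$, in this order. For a prefix $y=x_{<u}$, consider the following Markov chain on $[k]$. From state $a$, set $x_u=a$, draw $x_{>u}$ using $q^*_{u+1},\dots,q^*_n$, and move to a sample from $m_u(\cdot\mid x)$. Let $q^*_u(\cdot\mid y)$ be a stationary distribution of this chain.

If $X$ is completed from $y$ using $q_u^*,\dots,q_n^*$, stationarity says that $\mathbb E\,m_u(\cdot\mid X)=q^*_u(\cdot\mid y)$. Hence $q_u^*$ has bias at most $\theta$, and $\mathbb E(h-M_uh)(X)=0$ for every test $h$ at $u$.

Now draw $X_{<v}$ from $P$ and complete it using the starred kernels. The law of $X$ is $\theta$-flat by Fact 6.1. Taking conditional expectations in (1) gives
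$$q_v^*(a\mid X_{<v})-g_{v,a}(X_{<v})=\mathbb E[r_{v,a}\mid X_{<v}].$$
So $\mathbb E_P\|g_v-q_v^*\|_1\le k\xi$, and $q_v$ is at least as close to $g_v$ as $q_v^*$ is. ∎

### 7.2 From tests to KL divergence

For $0<\gamma\le1/2$, put $Q^\gamma=\prod_v((1-\gamma)q_v+\gamma/k)$ and $\Lambda=\log(k/\gamma)$. Let $\mathcal F$ consist of the indicators $\mathbf 1[x_S=y]$ with $|S|\le d+1$, together with the function $-\log Q^\gamma(x)/(n\Lambda)$. All these functions take values in $[0,1]$.

**Lemma 7.4.** *If $|\mathbb E_Pf-\mathbb E_Qf|\le\eta$ for all $f\in\mathcal F$, then*
$$\mathsf{D_{KL}}(P\|Q^\gamma)\le 2n\Lambda k^{d+1}\eta+4n\gamma.$$

*Proof.* Let $P^\gamma=\prod_v((1-\gamma)p_v+\gamma/k)$ and $\psi=\log(P^\gamma/Q^\gamma)$. Pointwise, $P^\gamma\ge e^{-2n\gamma}P$ and $Q^\gamma\ge e^{-2n\gamma}Q$. Therefore
$$\mathsf{D_{KL}}(P\|Q^\gamma)\le\mathbb E_P\psi+2n\gamma,\qquad \mathbb E_Q\psi\le-\mathsf{D_{KL}}(Q\|P^\gamma)+2n\gamma\le2n\gamma.$$
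Each factor of $P^\gamma$ depends on at most $d+1$ coordinates and has logarithm in $[-\Lambda,0]$. So $\psi$ is a linear combination of members of $\mathcal F$, with total absolute coefficient at most $n\Lambda(k^{d+1}+1)$. Thus $\mathbb E_P\psi-\mathbb E_Q\psi\le 2n\Lambda k^{d+1}\eta$. ∎

For $f\in\mathcal F$, let $\phi_{f,v,a}(x_{<v})$ be the expectation of $f$ when the prefix $(x_{<v},a)$ is completed using $q_{v+1},\dots,q_n$. Fact 6.2 gives a $[0,1]$-valued circuit $\tilde\phi_{f,v,a}(x_{<v})$ within $\xi$ of it. Define
$$T_{f,u}=\sum_{v\le u}\sum_a\tilde\phi_{f,v,a}\,h_{v,a,u}.$$
This is a test at $u$, and $\|T_{f,u}\|_\infty\le nkW$.

**Lemma 7.5.** *If every $T_{f,u}$ has value in $[-3\xi,3\xi]$, then $|\mathbb E_Pf-\mathbb E_Qf|\le(2k+5)n\xi$ for all $f\in\mathcal F$.*

*Proof.* Telescoping the conditional expectations of $f$ under $Q$ gives, for every $x$,
$$f(x)-\mathbb E_Qf=\sum_{v,a}\phi_{f,v,a}(x_{<v})\big(\mathbf 1[x_v=a]-q_v(a\mid x_{<v})\big).$$
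Take expectations under $P$. Replacing $\phi$ by $\tilde\phi$ costs at most $2n\xi$. Replacing $q_v$ by $g_v$ then costs at most $nk\xi$, by Lemma 7.3. Substituting (1) and dropping the remainders costs at most $nk\xi$.

For $v\le u$, the function $\tilde\phi_{f,v,a}$ does not depend on $x_u$, so multiplication by it commutes with $M_u$. What is left is therefore $\sum_u\mathbb E_P[T_{f,u}-M_uT_{f,u}]$, which has absolute value at most $3n\xi$. ∎

### 7.3 The algorithm

A *candidate* is a pair $(v,S)$ with $S\subseteq[n]\setminus\{v\}$ and $|S|\le d$. There are at most $n^{d+1}$ candidates.

**Lemma 7.6.** *With $\mathrm{poly}(n,1/\rho,\log(1/\delta))$ samples and time, one can compute a rule $m_{v,S}\in\mathcal R$ with inputs $S$ for every candidate, so that with probability $1-\delta$,*
$$\mathbb E_P\,\mathsf{d_{TV}}\big(p_v(\cdot\mid X),m_{v,\mathsf{pa}(v)}(\cdot\mid X)\big)\le\rho\quad\text{for all }v.$$

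*Proof.* For a candidate $(v,S)$, put
$$J(m)=\sum_{y,a}\big|P(X_S=y,X_v=a)-P(X_S=y)\,m(a\mid y)\big|.$$
Estimating the marginal on $S\cup\{v\}$ within $\rho/4$ in $\ell_1$ determines $J$ within $\rho/2$. The rules in $\mathcal R$ with inputs $S$ form an explicit convex set of constant dimension. Minimize the estimated $J$ over this set to within $\rho$. For $S=\mathsf{pa}(v)$ we have $J(p_v)=0$, so the result satisfies $J\le2\rho$. In this case $J$ is twice the quantity to be bounded. ∎

**Algorithm 1.** Set $\gamma=\varepsilon/(8n)$ and $\xi=\varepsilon/\big(4(2k+5)n^2k^{d+1}\Lambda\big)$.

1. Apply Lemma 7.6 with $\rho=\xi/(2nkW)$. Set a counter $\ell(v,S)=0$ for every candidate.
2. For each $v$, choose $S_v$ minimizing $\ell(v,S)$. Order the nodes by non-increasing $\ell(v,S_v)$, breaking all ties arbitrarily. Propose this order with the rules $m_{v,S_v}$.
3. Compute a $\xi$-expansion, the model $Q$ and the tests $T_{f,u}$. Estimate the value of each test within $\xi$, using fresh samples.
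4. If all estimates lie in $[-2\xi,2\xi]$, return $Q^\gamma$. Otherwise choose a test $T_{f,u}$ whose estimate does not, add one to $\ell(u,S_u)$, and go to step 2.

**Theorem 7.7.** *If $\mathcal R$ is expandable, then Algorithm 1 has the guarantees of Theorem 2.1.*

*Proof.* Set the failure probabilities so that, with probability $1-\delta$, step 1 and all randomized steps in the first $n^{d+2}+1$ rounds succeed. Each round takes polynomial time, since there are polynomially many tests and they are polynomially bounded.

If the algorithm returns, then all test values lie in $[-3\xi,3\xi]$. Lemmas 7.5 and 7.4 give $\mathsf{D_{KL}}(P\|Q^\gamma)\le\varepsilon/2+\varepsilon/2$.

It remains to bound the number of rounds. Let $\mathrm{ht}(u)\le n-1$ be the number of edges in a longest directed path starting at $u$ in the true DAG. We claim that at all times
$$\ell(u,\mathsf{pa}(u))\le\mathrm{ht}(u)\qquad\text{for all }u.\tag{2}$$
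This holds initially. Suppose it holds at the start of a round that increments $\ell(u,\mathsf{pa}(u))$. Then $S_u=\mathsf{pa}(u)$, and some $T_{f,u}$ has value outside $[-\xi,\xi]$. By Lemma 7.1 and the choice of $\rho$, some descendant $w$ of $u$ precedes $u$. So, before the increment,
$$\ell(u,\mathsf{pa}(u))\le\ell(w,S_w)\le\ell(w,\mathsf{pa}(w))\le\mathrm{ht}(w)\le\mathrm{ht}(u)-1.$$
This proves (2).

By (2), a candidate chosen in step 2 has counter at most $n-1$. Hence each counter is incremented at most $n$ times, and at most $n^{d+2}$ rounds end without a return. ∎

## 8 Expansions for the Three Classes

We show that each class in Theorem 2.1 is expandable. Throughout, fix a proposal, a node $v$ and a symbol $a$.

### 8.1 Total influence below one

Let $\delta_j(F)$ be the largest change in $F$ caused by changing coordinate $j$. We have $\delta_u(M_uF)=0$ and
$$\delta_j(M_uF)\le\delta_j(F)+I_j(m_u)\,\delta_u(F)\qquad(j\ne u).\tag{3}$$
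The first term accounts for the change in the argument of $F$, and the second for the change in the row of $m_u$.

Choose $\nu\in(0,1)$ so that $\alpha'=d^{1-\nu}\alpha^\nu<1$. By concavity, $\sum_jI_j(m_u)^\nu\le\alpha'$. Put $\zeta=(\xi/2)^{1/(1-\nu)}$.

We maintain a function $F$ and weights $w_j\ge\delta_j(F)$ for $j\ge v$. Initially $F=\mathbf 1[x_v=a]$, $w_v=1$, and the other weights are zero. While some weight is positive, let $u$ be the largest index with $w_u>0$. Then $F$ is a test at $u$. We take one of two steps.

- *Substitution, if $w_u\ge\zeta$.* Add $F$ to $h_{v,a,u}$ and replace $F$ by $M_uF$. Add $I_j(m_u)w_u$ to each $w_j$, and then set $w_u=0$.
- *Truncation, if $w_u<\zeta$.* Fix $x_u=1$ in $F$, and move the resulting difference into $r_{v,a}$. Set $w_u=0$.

By (3), both steps preserve $w_j\ge\delta_j(F)$. They also preserve identity (1), with $F$ in place of $g_{v,a}$. When all weights vanish, $F$ depends only on $x_{<v}$, and we set $g_{v,a}=F$.

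Consider the potential $\sum_jw_j^\nu$, which starts at $1$. Since $t\mapsto t^\nu$ is subadditive, a substitution lowers it by at least $(1-\alpha')\zeta^\nu$. So there are at most $W=\zeta^{-\nu}/(1-\alpha')$ substitutions, and at most $1+dW$ truncations. A truncation lowers the potential by $w_u^\nu$ and changes $F$ by at most $w_u\le\zeta^{1-\nu}w_u^\nu$. Hence
$$\|r_{v,a}\|_\infty\le\zeta^{1-\nu}=\xi/2,\qquad \|h_{v,a,u}\|_\infty\le W.$$

Each intermediate $F(x)$ is the probability that coordinate $v$ equals $a$ after a known sequence of polynomially many redraws and resets, started at $x$. By Fact 6.2, we can replace $g$ and $h$ by circuits with error $\xi/(4n+2)$. The remainder is then at most $\xi$ everywhere. So the class is expandable. ∎

### 8.2 Bias at most $1/\sqrt{ed}$

Here the total influence can be of order $\sqrt d$, so we use orthogonality instead. Put $c=1+1/d$, and note that $1+\theta^2\le c$.

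A *term* is a pair $(F,S)$ where $F$ depends only on $x_S$. Its *weight* is $c^{|S|/2}\|F\|$. By Fact 6.1, the weight bounds $\mathbb E_{P'}|F|$ for every $\theta$-flat $P'$.

Let $A_u$ average uniformly over $x_{>u}$. A term decomposes orthogonally as
$$F=A_{v-1}F+\sum_{u\in S,\;u\ge v}F_u,\qquad F_u=A_uF-A_{u-1}F.$$
To *process* the term, add $A_{v-1}F$ to $g_{v,a}$, add each $F_u$ to $h_{v,a,u}$, and replace the term by its *children*
$$(M_uF_u,\;S'_u),\qquad S'_u=(S\cap[u-1])\cup\{\text{inputs of }m_u\}.$$
Each $F_u$ is a test at $u$. So processing preserves (1), with the sum of the unprocessed terms as the remainder.

The function $F_u$ has mean zero in $x_u$. By Cauchy–Schwarz,
$$|M_uF_u(x)|=\Big|\frac1k\sum_b\big(k\,m_u(b\mid x)-1\big)F_u(x_{<u},b)\Big|\le\theta\Big(\frac1k\sum_bF_u(x_{<u},b)^2\Big)^{1/2}.$$
Squaring, averaging and using orthogonality gives
$$\sum_u\|M_uF_u\|^2\le\theta^2\|F\|^2.\tag{4}$$
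If $u$ is the $i$-th largest element of $S$, then $|S'_u|\le|S|-i+d$. Therefore
$$\sum_uc^{|S_u'|}\le c^{|S|+d}\sum_{i\ge1}c^{-i}=d\,c^d\,c^{|S|}.\tag{5}$$
By (4), (5) and Cauchy–Schwarz, the total weight of the children is at most $\tau$ times the weight of their parent, where
$$\tau^2=\theta^2d\,c^d\le(1+1/d)^d/e<1.$$

Start with the term $(\mathbf 1[x_v=a],\{v\})$, which has weight at most $2$, and process $R=O(\log(1/\xi))$ generations. The remainder then has total weight at most $2\tau^R\le\xi$.

By (5), generation $j$ has at most $2(ed)^j$ terms. Each depends on at most $1+dj$ coordinates and is bounded by $2^j$. For $j\le R$, all their tables can therefore be computed exactly in polynomial time, and the functions $h_{v,a,u}$ are polynomially bounded. So the class is expandable. ∎

### 8.3 $\ell_1$-norm below one

In either encoding, multilinear monomials are bounded by $1$ and closed under multiplication. The indicator $\mathbf 1[x_v=a]$ is affine in $x_v$, with slope at most $1$ in absolute value. It therefore suffices to expand $f_0=x_v$.

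Given a polynomial $f_j$, write $f_j=g_j+\sum_{u\ge v}f_{j,u}$. Here $f_{j,u}$ collects the monomials whose latest variable is $x_u$, and $g_j$ depends only on $x_{<v}$. Put $f_{j+1}=\sum_{u\ge v}M_uf_{j,u}$. Then
$$x_v=\sum_{j<R}g_j+\sum_{u\ge v}(h_u-M_uh_u)+f_R,\qquad h_u=\sum_{j<R}f_{j,u}.$$
The operator $M_u$ replaces $x_u$ by the conditional mean $\mu_u(x)$ of $m_u$. So $f_j$ has coefficient norm at most $\alpha^j$. For $R=\lceil\log(2/\xi)/(1-\alpha)\rceil$ we get $\|f_R\|_\infty\le\xi/2$ and $\|h_u\|_\infty\le R$.

Each $f_j$ is the expectation of a random signed monomial, generated from $x_v$ in $j$ steps. At each step, output zero if no variable $x_u$ with $u\ge v$ remains. Otherwise replace the latest variable $x_u$ by a signed monomial of $\mu_u$, chosen with probability equal to its absolute coefficient, or by zero with the leftover probability. Keeping only the outcomes with a given latest variable yields $f_{j,u}$, and $g_j$ is obtained similarly.

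Fact 6.2 now applies as in Section 8.1. All costs are polynomial in $n$, $1/\xi$ and $1/(1-\alpha)$. This completes the proof of Theorem 2.1. ∎

## 9 Lower Bounds Beyond the Thresholds

**The SIS assumption.** Let $m,\beta,q$ be polynomially bounded, efficiently computable functions of $\lambda$, with $q\ge8\lambda\sqrt m\,\beta$. Given a uniform matrix in $\mathbb Z_q^{\lambda\times m}$, no probabilistic polynomial-time algorithm finds, with non-negligible probability, a nonzero integer vector of Euclidean length at most $\beta$ in its kernel modulo $q$.

This assumption follows from the worst-case hardness of approximating the shortest independent vectors problem within polynomial factors [3, 25].

A *system* is a set of binary variables, each with a list of rules. These rules are given by circuits and may have any number of inputs. A *mode* $\omega$ picks one rule per variable so that the resulting graph is acyclic, and so defines a Bayes net $P_\omega$. A system is *logical* if each rule is either a fair coin or deterministic.

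**Definition 9.1.** A class $\mathcal R$ is *universal* if, from any logical system of description size $s$, one can compute in time $\mathrm{poly}(s)$ a randomized circuit $\mathsf{Enc}$ and a circuit $\mathsf{Dec}$ with two properties.

- For every $x$, $\mathsf{Dec}(\mathsf{Enc}(x))=x$ except with probability $s^{-\omega(1)}$.
- For every mode $\omega$, the law $\mathsf{Enc}(P_\omega)$ is within negligible total variation distance of a member of $\mathcal C(\mathcal R)$.

The circuit $\mathsf{Enc}$ is built without knowing any mode. We show first that universality implies hardness, and then that both classes in Theorem 2.3 are universal.

### 9.1 Universal classes are hard

**Proposition 9.2.** *Under SIS, if $\mathcal R$ is universal then $\mathcal C(\mathcal R)$ is hard.*

**Parameters.** Let $N=N(\lambda)$ be a polynomial, to be chosen later. Put
$$K=\lambda^2,\quad m_0=\lambda^3,\quad D=Km_0+K,\quad m=Km_0+1,\quad \ell=\lceil\log_2(10N)\rceil.$$
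Let $B$ be the least power of two with $B\ge400DKN2^\ell$, and put $\beta=(K+1)B\sqrt m$. Let $q$ be the least product of initial primes with $q\ge8\lambda\sqrt m\,\beta$. Then $q$ is polynomially bounded. For large $\lambda$, each of $\ell$, $\log_2B$, $\log_2q$ and the prime factors of $q$ is at most $\lambda$.

Let $\Gamma=I_\lambda\otimes(1,2,\dots,2^{\lambda-1})$, with columns $\Gamma_1,\dots,\Gamma_K$. For $e\in\mathbb Z_q^\lambda$, let $\mathrm{bits}(e)\in\{0,1\}^K$ be its binary expansion, so that $\Gamma\,\mathrm{bits}(e)=e$.

For a *tag* $t\in\{0,1\}^\ell$, define $H_t\in\mathbb Z_q^{\lambda\times\lambda}$ as follows. Modulo each prime $p\mid q$, it is the matrix of multiplication by $t$, viewed as an element of $\mathbb F_{p^\lambda}$. Then $H_t-H_{t'}$ is invertible for $t\ne t'$.

A *key* consists of $A=[A_1|\cdots|A_K]$ with $A_j\in\mathbb Z_q^{\lambda\times m_0}$, a matrix $E\in\mathbb Z_q^{\lambda\times K}$, and a vector $u\in\mathbb Z_q^\lambda$. Put
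$$F_t=[A\mid E+H_t\Gamma],\qquad Z_t=\{z\in[0,B)^D\cap\mathbb Z^D:F_tz=u\}.$$

**Lemma 9.3.** *Suppose $F_tT=H\Gamma$, with $T\in\{-1,0,1\}^{D\times K}$ and $H$ invertible. Draw an integer vector $y$ uniformly from $[0,B)^D$, and put*
$$e=H^{-1}(u-F_ty),\qquad z=y+T\,\mathrm{bits}(e).$$
*Then $(z,e)$ is within total variation distance $4DK/B$ of uniform on $Z_t\times\mathbb Z_q^\lambda$.*

*Proof.* The map $y\mapsto(z,e)$ is a bijection from $\mathbb Z^D$ to $\{z:F_tz=u\}\times\mathbb Z_q^\lambda$, with inverse $y=z-T\,\mathrm{bits}(e)$. Since $\|z-y\|_\infty\le K$, the preimage of $Z_t\times\mathbb Z_q^\lambda$ lies between the boxes $[K,B-K)^D$ and $[-K,B+K)^D$. So does $[0,B)^D$. The distance is therefore at most $1-\big(\frac{B-2K}{B+2K}\big)^D\le4DK/B$. ∎

Call a key *good* if for each $j$ there is $w_j\in\{0,1\}^{m_0}$ with $A_jw_j=\Gamma_j$. For uniform $A_j$, the vectors $A_jw$ with $w$ binary and nonzero are uniform and pairwise independent. By Chebyshev's inequality, a uniform key fails to be good with probability at most $Kq^\lambda/(2^{m_0}-1)$, which is negligible.

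For a good key, let column $j$ of $T_w$ have $w_j$ in block $j$ and zeros elsewhere. Then $F_tT_w=\Gamma$ for all $t$. Let $\mathcal D$ be the law of $(t,z,e)$, where $t$ is uniform and $(z,e)$ is uniform on $Z_t\times\mathbb Z_q^\lambda$.

**The logical system.** Write $z=(z^\circ,z')$, where $z^\circ=(z_{j,i})_{j\le K,\,i\le m_0}$, and put $c=\mathrm{bits}(e)$. Let $\Phi(t,z,e)$ list, in binary, the registers $t$, $z'$, $c$ and
$$Y_{j,i}[b]=z_{j,i}-bc_j\bmod B,\qquad S_{j,r,p,i}[\sigma]=\sum_{i'\le i}A_j[r,i']\,z_{j,i'}-\sigma c_j\bmod p.$$
Here $b\in\{0,1\}$, $r\in[\lambda]$, $p$ is a prime factor of $q$, and $\sigma\in\mathbb Z_p$. For the $S$-registers we include $i=0$. The variables of the system are the bits of these registers. The available rules are as follows.

1. The bits of $t$, of $z'$ and of any $Y_{j,i}[b]$ may be fair coins. The register $S_{j,r,p,0}[0]$ may be set to $0$.
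2. For either $b$, one may set $S_{j,r,p,i}[\sigma]=S_{j,r,p,i-1}[\sigma-bA_j[r,i]]+A_j[r,i]\,Y_{j,i}[b]\bmod p$.
3. One may set $c=\mathrm{bits}\big(u-(E+H_t\Gamma)z'-\sum_ja_j\big)$. Here $a_j\in\mathbb Z_q^\lambda$ is determined by $a_j[r]\equiv S_{j,r,p,m_0}[\Gamma_j[r]]\pmod p$ for all $p\mid q$.
4. For $b'\neq b$ and $\sigma'\ne\sigma$, one may set $Y_{j,i}[b]=Y_{j,i}[b']+(b'-b)c_j\bmod B$ and $S_{j,r,p,i}[\sigma]=S_{j,r,p,i}[\sigma']+(\sigma'-\sigma)c_j\bmod p$.

The system depends only on the key. For large $\lambda$, its size is at most a fixed power of $\lambda$ whose exponent does not depend on $N$.

A good key gives the following mode.

- Draw $t$, $z'$ and $y_{j,i}=Y_{j,i}[w_{j,i}]$ by rule 1, and write $y=((y_{j,i}),z')$.
- Starting from $S_{j,r,p,0}[0]=0$, apply rule 2 with $b=w_{j,i}$ along the indices $\sigma_i=\sum_{i'\le i}A_j[r,i']w_{j,i'}$. These registers hold the partial sums of $A_jy_j$, and the last index is $\Gamma_j[r]$.
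- Apply rule 3, which gives $c=\mathrm{bits}(e)$ with $e=u-F_ty$.
- Fill in all other registers by rule 4.

The outcome is exactly $\Phi(t,y+T_wc,e)$. By Lemma 9.3, its law is within $4DK/B$ of $\Phi(\mathcal D)$.

*Proof of Proposition 9.2.* Suppose a polynomial-time learner exists. By universality, $P^\circ=\mathsf{Enc}(\Phi(\mathcal D))$ is within $o(1/N)$ of a member of $\mathcal C(\mathcal R)$. Its number of variables is bounded by a power of $\lambda$ that does not depend on $N$. We can therefore choose $N$ to exceed the learner's running time.

Consider this experiment with a uniform key. If the key is good, give the learner $N$ samples from $P^\circ$. Draw one sample from its output, and use $\mathsf{Dec}$ to read off a pair $(t,z)$, with $z_{j,i}=Y_{j,i}[0]$. Call the pair a *forgery* if $z\in Z_t$ and $t$ differs from all $N$ training tags.

A fresh sample from $P^\circ$ yields a forgery with probability at least $0.9-o(1)$. With probability at least $2/3-o(1)$, the learned sampler is within $1/2+o(1)$ of $P^\circ$. So the experiment yields a forgery with probability at least $\frac23\cdot0.4-o(1)\ge\frac14$. For an independent uniform tag $t^*$, it yields a forgery with $t=t^*$ with probability at least $2^{-\ell}/4$.

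Now let $[A\mid u]$ be an SIS challenge. Draw $t^*$ and $R\in\{0,1\}^{Km_0\times K}$ uniformly, and put $E=AR-H_{t^*}\Gamma$. By the leftover hash lemma, $(A,E,u,t^*)$ is negligibly far from uniform. Moreover,
$$F_t\binom{-R}{I}=(H_t-H_{t^*})\Gamma.$$
Draw the $N$ training tags, and abort if one equals $t^*$. Otherwise generate the training samples using Lemma 9.3, $\Phi$ and $\mathsf{Enc}$. The total simulation error is at most $4DKN/B\le2^{-\ell}/100$.

Hence we obtain some $z\in Z_{t^*}$ with probability at least $2^{-\ell}/5$, which is inverse polynomial. Since $F_{t^*}=[A\mid AR]$, the vector $(z^\circ+Rz',-1)$ lies in the kernel of $[A\mid u]$. It is nonzero and has length at most $\beta$. This contradicts SIS. ∎

### 9.2 Total influence or $\ell_1$-norm above one

Fix a rational $0<\eta\le\min(1,\alpha-1)$. A *lazy AND* of $z$ and $y$ outputs $z\wedge y$ with probability $\eta$, and $z$ otherwise. Its total influence is $1+\eta$, and its $\ell_1$-norm is at most $(1-\eta)+2\eta$. A chain of $s$ such gates, all reading the same $y$, computes $z\wedge y$ except with probability at most $(1-\eta)^s$. Coins, constants, copies and negations also belong to the class.

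Write each deterministic rule of the logical system as its own circuit of AND and NOT gates, and replace every AND by a chain. Let $\mathsf{Enc}(x)$ output $x$ together with all nodes of all these networks, run on $x$. Let $\mathsf{Dec}$ be the projection to $x$.

Given a mode, make each original variable either a coin or a copy of the output of its chosen network. The unchosen networks feed no original variable, so this is a Bayes net in the class. Under the natural coupling it agrees with $\mathsf{Enc}(P_\omega)$ unless some chain errs. The class is therefore universal, which proves Theorem 2.3(1). ∎

### 9.3 Bias above $C/\sqrt d$

Now no node can copy a computed value faithfully. The noise that a variable inherits from its chosen circuit could also reveal the mode. We cancel this leak by correlating the variable with its unchosen circuits in the same way.

We describe a rule by its conditional mean. Call it *admissible* if it has at most $d$ inputs and mean in $[-\theta,\theta]$. After decreasing $\theta$ by a constant factor, we may assume that it is rational and at most $1/2$. Put $\vartheta=\theta/2$. We take $s$ large and $C_0\ge6$, so that $d\ge6$.

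We use the fault-tolerance theorem in the following form [27, 17]. *There are constants $\epsilon_0>0$ and $k_0$, and a polynomial-time algorithm that converts any Boolean circuit into one of fan-in at most $k_0$ with this property: if the inputs are error-free and every set of $j$ gates fails simultaneously with probability at most $\epsilon_0^j$, then on every input the output is correct with probability at least $3/4$.*

Represent each gate of that circuit by $O(1/\theta^2)$ nodes, whose majority is its value. Each node reads the representatives of the gate's inputs, and has mean $\theta$ times the gate's function of their values. Conditionally on all earlier gates, a gate then fails with probability at most $\epsilon_0$. These rules are admissible if $C_0$ is large enough. Add a final node $o$ whose mean is $\theta$ times the value of the output gate. For any circuit $C$, we obtain an admissible network with
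$$C(x)\,\mathbb E[o\mid x]\ge\vartheta\qquad\text{for all }x.\tag{6}$$

Let $L$ be a power of two in $[\log^2s,2\log^2s)$, and put $a_i=(1-1/L)^{i-1}$.

**Lemma 9.4.** *Let $b(x)\in[-1,1]$ be computed by a circuit of size $\mathrm{poly}(s)$. One can construct an admissible network of size $\mathrm{poly}(s)$, with inputs $x$ and designated nodes $y_1,\dots,y_{L^2}$, such that for every $x$,*
$$\mathbb E\Big|b(x)-\sum_ia_iy_i\Big|\le e^{-\Omega(L)}.$$

*Proof.* Put $\rho_i=(b-\sum_{j\le i}a_jy_j)/a_{i+1}$. Let $y_i$ be the output of a fresh network (6) for the sign of $\rho_{i-1}$. Then $\sigma_i=y_i\,\mathrm{sign}(\rho_{i-1})$ has conditional mean at least $\vartheta$, and $\rho_i=(\rho_{i-1}-y_i)L/(L-1)$.

If $|\rho_{i-1}|\le1$, then $|\rho_i|\le3$. If $1\le|\rho_{i-1}|\le\vartheta L/8$, then $|\rho_i|\le|\rho_{i-1}|-\sigma_i+\vartheta/2$. So $|\rho_i|$ can exceed $\vartheta L/8$ only if the $\sigma_j$ average less than $\vartheta/2$ over some interval of length $\Omega(L)$. By Azuma's inequality and a union bound over at most $L^4$ intervals, this has probability $e^{-\Omega(L)}$.

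Outside this event the final error is at most $Le^{-L}$. It is always at most $L+1$. ∎

Put
$$\kappa=\vartheta(\vartheta/2)^{2\log_2L}=1/\mathrm{polylog}(s),\qquad\Delta_j=s^{-j-1}.$$
A rule has *type $j$*, for $j\ge1$, if its mean is $\pi+\pi'+\kappa\Delta_jb$, where:

- $\pi$ reads at most two variables, and $|\pi|\le\vartheta$;
- $\pi$ and $\pi'$ together read at most five variables, and $|\pi'|\le2s^{-2}$;
- $b\in[-1,1]$ is computed by a circuit of size $\mathrm{poly}(s)$.

We transform the system in stages. Each stage has an encoder that does not depend on the mode. For each old mode there will be a new mode whose law is negligibly far from the encoded old law.

**Stage 0: from logical rules to type 1.** Encode each bit $x$ by $s^5$ independent nodes of mean $\kappa\Delta_1x$, and decode by majority. Decoding fails with probability at most $e^{-s\kappa^2/2}$ per bit.

For a deterministic rule $f$, give each node of the block the mean $\kappa\Delta_1f(\text{decoded inputs})$. For a coin, generate the encoding of a hidden fair bit one node at a time. Each node then has mean $\kappa\Delta_1b$, where $b$ is the posterior mean of the hidden bit. All these rules have type 1. In any mode, the result can be coupled to agree with the encoded logical sample unless a decoding fails.

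**Stage $j$: from type $j$ to type $j+1$.** We treat every type-$j$ rule as follows. Say it is a rule for the variable $u$, and write $\Delta=\Delta_j$.

Add the network of Lemma 9.4 for $b$. Add also a complete binary tree of new variables with $L^2$ leaves, ordered from the leaves to the root $z_0$. Each tree node $z$ has a *prior rule* with mean $\pi_z$. For leaf $i$ this mean is $\vartheta a_iy_i$. For an internal node it is $\vartheta$ times the average of the two nodes below it. With $\kappa_z=(\vartheta/2)^{\mathrm{depth}(z)}$, we have the identity
$$z_0=\kappa\sum_ia_iy_i+\sum_z\kappa_z(z-\pi_z).\tag{7}$$
Replace the rule for $u$ by $\pi+\pi'+\Delta z_0$. This has at most six inputs and is admissible.

Each tree node also gets a *posterior rule*. It is the node's conditional law in the process just described, given the earlier tree nodes, the $y_i$, the inputs of $\pi$ and $\pi'$, and $u$. Let $R_z\in[-1,1]$ be the prior expectation of $z_0$ given the $y_i$ and the tree nodes before $z$. By (7), it is an explicit linear function, and revealing $z$ changes it by $\kappa_z(z-\pi_z)$. Bayes' rule gives the posterior mean
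$$\pi_z+\frac{u\Delta\kappa_z(1-\pi_z^2)}{1+u(\pi+\pi'+\Delta R_z)}.\tag{8}$$

Put $\pi_z'=u\Delta\kappa_z(1-\pi_z^2)/(1+u\pi)$. Then $\pi_z$ and $\pi'_z$ together read at most five variables, and $|\pi'_z|\le2s^{-2}$. The mean (8) differs from $\pi_z+\pi_z'$ by at most
$$\frac{3\Delta s^{-2}}{(1-\vartheta)(1-2\vartheta)}\le8\Delta s^{-2}\le\kappa\Delta_{j+1}.$$
So the posterior rule has type $j+1$. Its formula does not involve $b$, so circuit sizes do not grow from stage to stage.

The encoder of this stage keeps the old variables. For each type-$j$ rule, it runs the network of Lemma 9.4 and then samples the tree by the posterior rules. Given an old mode, we form a new mode in two cases.

- *The rule is not chosen.* Generate its new nodes after all old variables, exactly as the encoder does.
- *The rule is chosen.* Generate its network, then the tree by the prior rules, and then $u$. By (7), this has the same law as generating the network, then $u$ with mean $\pi+\pi'+\kappa\Delta\sum_ia_iy_i$, and then the tree by the posterior rules. By Lemma 9.4, replacing the sum by $b$ costs $e^{-\Omega(L)}$ in total variation.

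No other old variable reads these new nodes. Summing over the rules, the new law is within $\mathrm{poly}(s)\,e^{-\Omega(\log^2s)}$ of the encoded old law.

**Termination.** Run stages $1,\dots,J$ with $J=\lceil\log\log s\rceil$. Each stage multiplies the number of typed rules by less than $2L^2$, and $(2L^2)^J=s^{o(1)}$. So the system has polynomial size.

Finally, delete the term $\kappa\Delta_{J+1}b$ from every remaining typed rule. All rules are now admissible, and the law of each mode changes by at most $\mathrm{poly}(s)\,s^{-J}$, which is negligible. Let $\mathsf{Enc}$ be the composition of the encoders, and let $\mathsf{Dec}$ take the majorities of Stage 0. The class is universal, which proves Theorem 2.3(2). ∎

## 10 Discussion

**Conclusion.** A Bayes net of constant in-degree can be learned efficiently with no information about its graph, provided its tables satisfy one of three local conditions. Under SIS, the influence and $\ell_1$ conditions reach the exact computational threshold, and the bias condition reaches it up to a constant factor. The reduction in Section 7 needs only that the rules can be fitted and expanded, so any further class with these two properties is learnable by the same algorithm.
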